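# Decision Making with Brownian Events and a Linear Waiting Cost: Exact and Dimension-Free Stopping Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must choose one of $m$ candidates while news about all of them keeps arriving. We study the case in which the expected utilities are driftless Brownian motions, waiting costs $c$ per unit of time, and there is no deadline. For three candidates, under any covariance that makes their differences nondegenerate, we give the optimal rule in closed form.

For any number of independent candidates with a common variance rate $\sigma^2$, give a candidate of expected utility $x$ the weight $\exp(2cx/\sigma^2)$. We prove that the optimal policy waits while the leader weighs less than all its rivals together, and stops no later than when it weighs $e$ times as much. These are the best constants that hold for all $m$. In the same setting, the mean decision time, in units of $\sigma^2/(2c^2)$, is within $1$ of the entropy of the final choice. The choice distribution approaches the multinomial logit as the largest share of the weight tends to zero.

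Finally, we treat finite candidate trees with disjoint, independent events of range at most $\kappa$ and a cost of at least $c$ per step. There a linear-time stopping test loses at most $\kappa+\kappa^2/(4c)$, whatever the horizon and the number of candidates.

## 1. Introduction

A choice can often be improved by postponing it. Consider an investor who will buy one of several stocks. Each day brings news about every company, and each day the money lies idle. The investor must judge when the leading stock is far enough ahead.

Kalech and Reches (2015) formalized this question as the Timed Decision Making (TDM) problem. Their optimal algorithm is exponential in the number of candidates. They also proposed an optimistic rule, which stops no earlier than the optimal one, and a pessimistic rule, which stops no later. Their error bounds are roughly the cost of waiting until the horizon, and they left the optimal treatment of continuous variables open.

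We ask what the optimal rule looks like. How large a lead is enough, and how should many rivals be weighed against one leader? We answer this mainly in the continuous model obtained when events are small and frequent and the cost is linear. Ke, Tang, Villas-Boas, and Zhang (2022) studied this model as a free boundary problem. To our knowledge, explicit solutions were known only when the problem reduces to one dimension.

In this paper, we:

1. Solve the Brownian problem exactly for three candidates with any nondegenerate covariance of their differences (Theorem 1). This includes two uncertain alternatives with a fixed outside option.
2. Enclose the optimal rule for any number of independent, equally volatile Brownian candidates between two thresholds, $1$ and $e$, on a single statistic (Theorems 2 and 3). Both thresholds are sharp (Theorems 2 and 6).
3. Derive two classical laws of choice from optimal waiting in that setting. The Hick–Hyman law, that mean decision time is proportional to the entropy of the choice, holds up to one nat. Luce's logit rule holds in the limit where no candidate has an appreciable share of the weight (Theorems 5 and 6).
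4. Carry the method back to independent finite candidate trees with bounded events and a positive cost per step. The resulting error depends on neither the horizon nor the number of candidates (Theorem 4).

The proofs work with choice probabilities rather than utilities. In these coordinates the unknown boundary disappears. The solution is expressed by the Lobachevsky function for three candidates, and is bounded by the Bethe entropy for many.

Section 2 defines the model, and Section 3 gives the exact solution. Sections 4 and 5 present the optimistic and pessimistic rules, and Section 6 derives their consequences. Section 7 discusses earlier work, and Section 8 concludes.

## 2. Model Description

**Definition 1 (Brownian candidates)** *The expected utilities of $m\ge2$ candidates at time $t$ are $X(t)=x+B(t)$, where $B$ is a driftless Brownian motion in $\mathbb R^m$ with $B(0)=0$ and covariance $\Sigma$ per unit of time.*

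Correlation represents events that affect several candidates. A candidate with zero variance is an outside option.

**Definition 2 (policy and value)** *A policy is a stopping time $\tau$ with finite mean, at which a leading candidate is chosen. With $g(x)=\max_i x_i$ and $c>0$, its gain is $\mathbb E[g(X(\tau))-c\tau]$. The value $V(x)$ is the supremum of the gains.*

We use the standard facts of optimal stopping (Peskir & Shiryaev, 2006; Ke et al., 2022). The function $V$ is finite and convex, and $\tau^*=\inf\{t:V(X(t))=g(X(t))\}$ is an optimal policy, which we call *the* optimal policy. Every stopping time $\rho\le\tau^*$ satisfies

$$V(x)=\mathbb E[V(X(\rho))-c\rho].\tag{1}$$

Rescaling time makes $c=1/2$ and replaces $\Sigma$ by $\Sigma/(2c)$. All lemmas and proofs for the Brownian model use $c=1/2$.

**Definition 3 (standard case)** *In the standard case, $\Sigma=\sigma^2I$ with $\sigma>0$. We then measure utility in units of $\sigma^2/(2c)$ and time in units of $\sigma^2/(4c^2)$, so that $\Sigma=I$ and $c=1/2$. We write*

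$$L(x)=\ln\sum_j e^{x_j},\qquad p_i(x)=e^{x_i-L(x)},\qquad r_i(x)=\frac{p_i}{1-p_i},$$

*and call $p_i$ the share and $r_i$ the odds of candidate $i$.*

Let $\mathcal P$ be the probability simplex, with vertices $\mathbf e_i$ and tangent space $\mathcal T=\{v:\sum_i v_i=0\}$. "Interior" means relative interior. The entropy is $H(q)=-\sum_iq_i\ln q_i$, and $|\cdot|$ is the Euclidean norm.

**Definition 4 (transform)** *For a continuous $F$ on $\mathcal P$ that vanishes at the vertices, let*

$$F^*(x)=\max_{q\in\mathcal P}\{q\cdot x+F(q)\}.$$

The transform is convex, $1$-Lipschitz and at least $g$. For example, $H^*=L$.

Suppose that $F$ is concave, that a maximizer $q$ is interior, and that $F$ is smooth near $q$ with a Hessian that is negative definite on $\mathcal T$. By the implicit function theorem, $F^*$ is smooth near $x$. Its gradient is $q$, and its Hessian $M(q)$ is given by

$$z^\top M(q)z=\max_{v\in\mathcal T}\{2z\cdot v+D^2F(q)[v,v]\}.\tag{2}$$

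Three lemmas connect transforms with stopping.

**Lemma 1** *Let $U$ be $1$-Lipschitz, and let $\rho$ be a stopping time such that $U(x)\le\mathbb E[U(X(\rho\wedge t))-(\rho\wedge t)/2]$ for all $t$. Then $\mathbb E\rho<\infty$ and $U(x)\le\mathbb E[U(X(\rho))-\rho/2]$.*

**Proof:** With $a=\mathbb E(\rho\wedge t)$ we have $a/2\le\mathbb E|B(\rho\wedge t)|\le\sqrt{a\operatorname{tr}\Sigma}$. Hence $\mathbb E\rho\le4\operatorname{tr}\Sigma$, and $B(\rho\wedge t)\to B(\rho)$ in mean square. Let $t\to\infty$. $\square$

**Lemma 2** *Let $F$ be as in Definition 4, strongly concave, and smooth in the interior. Suppose that for every $x$ the maximizer is a vertex or an interior point. If $\operatorname{tr}(\Sigma M(q))\le1$ at every interior $q$, then $V\le F^*$. If equality holds at every interior $q$, then $V=F^*$.*

**Proof:** By strong concavity, the maximizer $q(x)=\nabla F^*(x)$ is Lipschitz in $x$. On the open set $O$ where it is interior, $D^2F^*=M(q(x))$. On each level set $\{q(x)=\mathbf e_i\}$, the Hessian vanishes almost everywhere. Thus $\operatorname{tr}(\Sigma D^2F^*)\le1$ almost everywhere, and every mollification of $F^*$ satisfies this inequality everywhere.

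The mollifications have bounded gradients and converge uniformly. Itô's formula therefore gives $\mathbb E[F^*(X(\tau))-\tau/2]\le F^*(x)$ for every policy. Since $F^*\ge g$, we obtain $V\le F^*$.

In the case of equality, $F^*(X(t))-t/2$ is a martingale until $X$ leaves $O$. Outside $O$ we have $F^*=g$. By Lemma 1, stopping at the exit time gains at least $F^*(x)$. $\square$

**Lemma 3** *Let $q$ be the distribution of the candidate chosen by the optimal policy from $x$. Then*

$$\tfrac12\mathbb E\tau^*=V(x)-q\cdot x=\min_y\{V(y)-q\cdot y\}.$$

**Proof:** Let $I$ be the chosen candidate and $b=\mathbb E B_I(\tau^*)$, so that $V(x)=q\cdot x+b-\mathbb E\tau^*/2$. Using the same functions $\tau^*$ and $I$ of the path $B$ from another starting point $y$ shows that $V(y)\ge V(x)+q\cdot(y-x)$. This is the second equality.

For $a>0$, the process $aB(t/a^2)$ has the law of $B$. Stop it at time $a^2\tau^*$ and choose $I$. This gains $q\cdot x+ab-a^2\mathbb E\tau^*/2$, which must be maximal at $a=1$. Hence $b=\mathbb E\tau^*$, which gives the first equality. $\square$

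## 3. Optimal Algorithm for Three Candidates

Let $m=3$, and let $d_{ij}^2$ be the variance rate of $X_i-X_j$. The numbers $d_{ij}$ are the side lengths of a triangle. Let $A$ be its area. The differences are nondegenerate exactly when $A>0$. We state the solution in the original units.

**Procedure 1 Optimal:** *Stop and choose $i$ as soon as the current utilities satisfy*

$$\sum_{j\ne i}\exp\left[\frac{\pi c}{A}\left(x_j-x_i+\frac{d_{ij}^2}{4c}\right)\right]\le1.\tag{3}$$

For example, take two independent stocks of unit variance rate and an outside option worth $0$. Then $A=1/2$. The investor takes the outside option exactly when

$$e^{2\pi cx_1}+e^{2\pi cx_2}\le e^{-\pi/2},$$

and buys the first stock exactly when $e^{2\pi cx_1}\ge e^{\pi/2}+e^{\pi}e^{2\pi cx_2}$.

### 3.1 Analysis

The Lobachevsky function is $\Lambda(\theta)=-\int_0^\theta\ln(2\sin s)\,ds$ for $0\le\theta\le\pi$. It satisfies $\Lambda(\pi-\theta)=-\Lambda(\theta)$, and $\Lambda(\theta)=\theta-\theta\ln(2\theta)+O(\theta^3)$ near zero.

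**Theorem 1** *For three Brownian candidates with $A>0$, Procedure 1 is the optimal policy, and $V=F^*$ for*

$$F(q)=\frac1{4c}\sum_{i<j}d_{ij}^2q_iq_j+\frac{A}{\pi^2c}\sum_{i=1}^3\Lambda(\pi q_i).$$

*The maximizer $q$ is the distribution of the chosen candidate, and $c\,\mathbb E\tau^*=F(q)$.*

**Proof:** Rescaling time divides both $d_{ij}^2$ and $A$ by $2c$, so we may take $c=1/2$. We check the conditions of Lemma 2, using $(v_1,v_2)$ as coordinates on $\mathcal T$.

The negative Hessian of the first term of $F$ is $-\sum_{i<j}d_{ij}^2v_iv_j=v^\top\Sigma v$. Its matrix $G$ is the covariance rate of $(X_1-X_3,X_2-X_3)$. Thus $G$ is positive definite, with $\det G=4A^2$.

Put $k_i=\cot(\pi q_i)$. The negative Hessian of the second term is $2A\sum_i k_iv_i^2$, with matrix

$$R=2A\begin{pmatrix}k_1+k_3&k_3\\k_3&k_2+k_3\end{pmatrix}.$$

The angles $\pi q_i$ sum to $\pi$, so

$$k_1k_2+k_1k_3+k_2k_3=1,\qquad k_1+k_3=\frac{\sin\pi q_2}{\sin\pi q_1\,\sin\pi q_3}>0.$$

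Hence $R$ is positive definite and $\det R=\det G$. It follows that $F$ is strongly concave and that $G^{-1}R$ has positive eigenvalues $\lambda$ and $1/\lambda$. By (2),

$$\operatorname{tr}(\Sigma M)=\operatorname{tr}\big(G(G+R)^{-1}\big)=\frac1{1+\lambda}+\frac1{1+1/\lambda}=1.$$

A maximizer cannot lie inside an edge, because moving mass to the missing coordinate has derivative $+\infty$. Lemma 2 now gives $V=F^*$.

By concavity, $V(x)=x_i$ exactly when no directional derivative of $q\cdot x+F(q)$ at $\mathbf e_i$ is positive. Take $q=(1-\varepsilon)\mathbf e_i+\varepsilon u$, where $u\in\mathcal P$ and $u_i=0$. The stated properties of $\Lambda$ give $\sum_j\Lambda(\pi q_j)=\pi\varepsilon H(u)+O(\varepsilon^3)$. The directional derivative is therefore

$$\sum_{j\ne i}u_j\left(x_j-x_i+\frac{d_{ij}^2}{2}\right)+\frac{2A}{\pi}H(u).$$

Its maximum over $u$ is $2A/\pi$ times the logarithm of the left side of (3). This identifies the stopping region.

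Finally, by Lemma 3 the choice distribution is $\nabla V(x)$, which is the maximizer, and the expected waiting cost is $F(q)$. $\square$

## 4. An Optimistic Approach

We now allow any number of candidates. Except in Section 5.3, the rest of the analysis concerns the standard case.

### 4.1 ODDS Algorithm

**Procedure 2 ODDS:** *Stop as soon as some candidate has odds $r_i\ge e$, and choose it.*

### 4.2 Analysis

Define the Bethe entropy and a quadratic correction of it by

$$H_B(q)=H(q)+\sum_i(1-q_i)\ln(1-q_i),\qquad H_+(q)=H_B(q)+\tfrac12(1-|q|^2).$$

Since $-y\le(1-y)\ln(1-y)\le-y(1-y)$ on $[0,1]$,

$$H-1\le H_B\le H_+\le H,\qquad\text{and so}\qquad L-1\le H_B^*\le H_+^*\le L.\tag{4}$$

The concavity of $H_B$ is due to Vontobel (2013). We include a proof because we need a refinement.

**Lemma 4**

*(a) $H_B$ is concave. For $m\ge3$, its Hessian is negative definite on $\mathcal T$ at interior points.*

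*(b) For interior $q$, every $v\in\mathcal T$ and every $i$,*

$$-D^2H_+(q)[v,v]\ge\frac{1-|q|^2}{q_i(1-q_i)}\,v_i^2.$$

*(c) In both $H_B^*$ and $H_+^*$, every maximizer is a vertex or an interior point.*

*(d) $H_B^*(x)=x_i$ if and only if $r_i\ge1$, and $H_+^*(x)=x_i$ if and only if $r_i\ge e$.*

**Proof:** Let $J=\sum_jv_j^2/q_j$. Since $\sum_{j\ne i}v_j=-v_i$, the Cauchy–Schwarz inequality gives

$$J\ge\frac{v_i^2}{q_i}+\frac{v_i^2}{1-q_i}=\frac{v_i^2}{q_i(1-q_i)}.\tag{5}$$

Consequently,

$$-D^2H_B[v,v]=J-\sum_j\frac{v_j^2}{1-q_j}\ge J-\sum_jq_jJ=0.\tag{6}$$

Equality requires, for every $i$, that $v_j/q_j$ be constant over $j\ne i$. For $m\ge3$ this forces $v=0$, which proves (a). Similarly,

$$-D^2H_+[v,v]=J-\sum_j\frac{q_jv_j^2}{1-q_j}\ge(1-|q|^2)J,$$

and (5) gives (b).

At a boundary point other than a vertex, moving mass to a zero coordinate has derivative $+\infty$. This proves (c).

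For (d), let $q=\theta\mathbf e_i+(1-\theta)u$, where $u\in\mathcal P$ and $u_i=0$. Substitution gives

$$H_B(q)=-\theta\ln\theta+(1-\theta)H(u)+\sum_{j\ne i}(1-q_j)\ln(1-q_j).\tag{7}$$

With $\theta=1-\varepsilon$, this is $\varepsilon H(u)+O(\varepsilon^2)$. The largest directional derivative of $q\cdot x+H_B(q)$ at $\mathbf e_i$ is thus

$$\max_u\{u\cdot x-x_i+H(u)\}=-\ln r_i.$$

The quadratic correction adds $1$ to each of these derivatives. Concavity completes the proof. $\square$

**Theorem 2** *In the standard case, $V\le H_+^*$ for every $m$. In particular, the optimal policy stops whenever ODDS stops. For $m=2$ the two policies coincide.*

**Proof:** The function $H_+$ is strongly concave by Lemma 4(a). By (2) and Lemma 4(b),

$$M_{ii}(q)\le\frac{q_i(1-q_i)}{1-|q|^2}.$$

These bounds sum to $1$, so Lemma 2 gives $V\le H_+^*$. If $r_i\ge e$, Lemma 4(d) then gives $V(x)=x_i$.

For $m=2$ we have $H_+(q)=q_1q_2$ and $M_{11}=M_{22}=1/2$. Hence $V=H_+^*$. $\square$

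## 5. A Pessimistic Approach

### 5.1 MAJORITY Algorithm

**Procedure 3 MAJORITY:** *Stop as soon as some candidate has odds $r_i\ge1$, and choose it.*

This rule waits until one candidate holds half of the total weight. Like ODDS, it takes $O(m)$ operations per test.

### 5.2 Analysis

The weights $e^{X_i(t)-t/2}$ are independent martingales. The key fact is that, until a majority forms, $H_B^*$ is convex in each weight separately. We state the consequence for general weights, since Section 5.3 also needs it.

**Lemma 5** *Let $w_1,\dots,w_m$ be positive continuous martingales with zero cross-variations. Let $\rho$ be the first time at which one of them is at least the sum of the others. Then*

$$H_B^*(\ln w(t\wedge\rho))\ge H_B^*(\ln w(0))+\sum_i\int_0^{t\wedge\rho}q_i\,\frac{dw_i}{w_i}$$

*for a predictable process $q$ with values in $\mathcal P$. Moreover, $H_B^*(\ln w(\rho))=\ln\max_iw_i(\rho)$ when $\rho<\infty$.*

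**Proof:** The last assertion is Lemma 4(d). If $m=2$ then $\rho=0$, so assume $m\ge3$.

On the open set where all odds are below $1$, Lemma 4 shows that the maximizer $q$ is interior and that $U=H_B^*$ is smooth. Fix $i$, and take

$$v=\frac{q_i}{1-q_i}(\mathbf e_i-q)\in\mathcal T.$$

Then $v_i=q_i$ and $J=q_i+q_i^2/(1-q_i)$. Keeping only the term $j=i$ in the first sum in (6) gives $-D^2H_B[v,v]\le q_i$. By (2),

$$\partial_{ii}U\ge2q_i-q_i=\partial_iU.$$

Before $\rho$, Itô's formula reads

$$dU(\ln w)=\sum_iq_i\frac{dw_i}{w_i}+\frac12\sum_i(\partial_{ii}U-\partial_iU)\frac{d\langle w_i\rangle}{w_i^2},$$

and the last term is nonnegative. The inequality extends to $\rho$ by continuity. $\square$

**Theorem 3** *In the standard case, for every $m$ and $x$,*

$$H_B^*(x)\le\text{gain of MAJORITY}\le V(x)\le H_+^*(x)<H_B^*(x)+\tfrac12,$$

*and on every path $\tau_{\mathrm{MAJORITY}}\le\tau^*\le\tau_{\mathrm{ODDS}}$.*

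**Proof:** Apply Lemma 5 to $w_i=e^{X_i-t/2}$. Here $dw_i/w_i=dB_i$, so the integrals have mean zero. Also $H_B^*(\ln w)=H_B^*(X)-t/2$. By Lemma 1, MAJORITY has a finite mean stopping time and gains at least $H_B^*(x)$. The other bounds follow from Theorem 2 and from $H_+-H_B<1/2$.

If all odds are below $1$, then $V\ge H_B^*>g$ by Lemma 4(d), so the optimal policy waits. Theorem 2 gives $\tau^*\le\tau_{\mathrm{ODDS}}$. $\square$

### 5.3 Finite Candidate Trees

We return to the discrete model of Kalech and Reches (2015). Time runs over $0,\dots,h$. Each candidate has a finite tree of timed events, with utilities at the leaves. Let $Y_i(t)$ be the expected utility of candidate $i$ given the events up to time $t$, minus the cost $\mathcal{CST}(t)$. We assume the following, with $\kappa,c>0$.

1. The events are independent, and no event belongs to two candidates.
2. Given the history up to time $t$, the possible values of $Y_i(t+1)$ lie in an interval of length $\kappa$.
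3. $\mathcal{CST}(t+1)-\mathcal{CST}(t)\ge c$ for all $t$.

Otherwise the trees and the cost are arbitrary. Put $\beta=\kappa^2/(8c)$. Hoeffding's (1963) lemma states that a centered variable $Z$ of range at most $\kappa$ satisfies $\mathbb Ee^{sZ}\le e^{s^2\kappa^2/8}$. Hence each $e^{Y_i/\beta}$ is a supermartingale.

At the current history, let $\mathrm{OPT}$ be the optimal expected gain, and let

$$C_i(K)=\max_\tau\mathbb E\,(Y_i(\tau)-K)^+.$$

This is the value of an option on candidate $i$ alone. One backward pass through its tree computes it.

**Procedure 4 OPTION:** *At each time stamp $t$, let $y=\max_iY_i(t)$. Stop and choose the leader if $\sum_iC_i(y+\beta+\kappa)\le\beta$. Otherwise wait.*

**Theorem 4** *Under assumptions 1–3, OPTION waits only when waiting is strictly optimal. Its expected gain is within $2\beta+\kappa=\kappa^2/(4c)+\kappa$ of the optimum. Each test takes a number of arithmetic operations linear in the total size of the trees.*

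**Proof:** Rescale utility so that $\beta=1$, and call the current time $0$. For every $K$, we have $\max_iY_i\le K+\sum_i(Y_i-K)^+$. By independence, observing the other trees does not help in exercising option $i$. Therefore

$$\mathrm{OPT}\le K+\sum_iC_i(K).\tag{8}$$

We claim that, conversely,

$$\sum_iC_i(K)=1\quad\Longrightarrow\quad\mathrm{OPT}\ge K-1-\kappa.\tag{9}$$

These two statements imply the theorem. Suppose that OPTION waits. The function $\sum_iC_i$ is continuous, nonincreasing and eventually zero, so it equals $1$ at some $K>y+1+\kappa$. By (9), $\mathrm{OPT}>y$. Thus the optimal value is a martingale until OPTION stops. At that moment, (8) gives $\mathrm{OPT}-y\le2+\kappa$.

It remains to prove (9). Let $\tau_i$ attain $C_i(K)$ using only tree $i$. Postponing a worthless exercise to the horizon does no harm, so we may assume that $\tau_i<h$ implies $Y_i(\tau_i)>K$. Let $\underline Y$ be the least possible value of any $Y_i(t)$. Choose $\xi>0$ with $m\xi\le e^{\underline Y-K-1}$, and set

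$$\psi_i=\max\{Y_i(\tau_i)-K,\ \xi\}\le e^{Y_i(\tau_i)-K-1}.$$

For the analysis, we reveal the events gradually. Take independent Brownian motions $B_i$, and generate the outcome of candidate $i$'s event at time $t$ from $B_i(t)-B_i(t-1)$. Let $w_i(s)$ be the conditional expectation of $\psi_i$ given these motions up to the real time $s$. The $w_i$ are independent continuous martingales, bounded above and bounded below by $\xi$.

For an integer $t$, the supermartingale property gives $w_i(t)\le e^{Y_i(t)-K-1}$ on $\{\tau_i\ge t\}$. For $t\ge1$ this event is determined at time $t-1$. Taking conditional expectations and using assumption 2, we obtain

$$w_i(s)\le e^{Y_i(\lceil s\rceil)+\kappa-K-1}\qquad(0\le s\le\tau_i).\tag{10}$$

Let $S=\sum_iw_i$ and $\Phi=H_B^*(\ln w)+1-S$. By (4),

$$\ln S-S\le\Phi\le\ln S+1-S\le0.$$

Let $\rho$ be the earlier of $\min_i\tau_i$ and the first time some $w_i$ is at least $S/2$. The integrals in Lemma 5 are square-integrable martingales, and $S$ is a bounded martingale. Hence $\mathbb E\Phi(\rho)\ge\Phi(0)$. Moreover,

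$$\max_iY_i(\lceil\rho\rceil)\ge K-\kappa+\Phi(\rho),$$

as the following cases show.

- If some $w_i(\rho)\ge S(\rho)/2$, then $\Phi(\rho)\le1+\ln w_i(\rho)$, and (10) applies.
- If $\rho=\min_i\tau_i$ and some $Y_i(\rho)\ge K$, use $\Phi\le0$.
- Otherwise $\rho=h$ and all $w_i(h)=\xi$. Then $\Phi(\rho)\le1+\ln(m\xi)\le\underline Y-K$.

Stopping at $\lceil\rho\rceil$ uses the past events and extra randomness that is independent of future events. By backward induction, it cannot gain more than $\mathrm{OPT}$. Thus $\mathrm{OPT}\ge K-\kappa+\ln S(0)-S(0)$. As $\xi\to0$ we have $S(0)\to1$, which proves (9). $\square$

## 6. Evaluation

Our evaluation is theoretical. Table 1 lists the guarantees in the original units.

| Policy | Setting | Stops | Loss in expected gain |
|---|---|---|---|
| Procedure 1 | three Brownian candidates, $A>0$ | optimally | $0$ |
| ODDS | standard case, any $m$ | no earlier than optimal | $0$ for $m=2$ |
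| MAJORITY | standard case, any $m$ | no later than optimal | less than $\sigma^2/(4c)$ |
| OPTION | trees under assumptions 1–3 | no later than optimal | at most $\kappa+\kappa^2/(4c)$ |

Table 1: Guarantees of the four procedures.

### 6.1 The Depth of the Decision

Hick (1952) and Hyman (1953) observed that human decision time grows linearly with the entropy of the alternatives. Our model contains no entropy cost, yet its optimal policy obeys such a law.

**Theorem 5** *In the standard case, for every $m$ and $x$, let $q$ be the distribution of the optimal choice. In the original time units,*

$$H(q)-1\le H_B(q)\le\frac{2c^2}{\sigma^2}\,\mathbb E\tau^*\le H_+(q)\le H(q).$$

**Proof:** In normalized units, the middle term is $\mathbb E\tau^*/2$. By Lemma 3 it equals $\min_y\{V(y)-q\cdot y\}$. For a continuous concave $F$, conjugate duality gives $\inf_y\{F^*(y)-q\cdot y\}=F(q)$. Now apply $H_B^*\le V\le H_+^*$ and (4). $\square$

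### 6.2 The Effect of the Number of Candidates

We next show that the pessimistic bounds become exact when every rival has a small share. Order the candidates so that $p_1\ge p_2\ge\cdots$ at the starting point. Define

$$\varphi(s)=\begin{cases}\dfrac{s}{1-s}+\ln(1-s),&0\le s\le1/2,\\[2mm]1+\ln s,&1/2\le s\le1.\end{cases}$$

**Lemma 6** *There is a function $\eta$, independent of $m$, with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, such that in the standard case $p_2\le\varepsilon$ implies*

$$V(x)\le L(x)-1+\varphi(p_1)+\eta(\varepsilon).$$

The proof is in Appendix A.

**Theorem 6** *In the standard case, the following statements hold uniformly in $m$ and $x$.*

*(a) The loss of MAJORITY tends to zero as $p_2\to0$.*

*(b) For every $\gamma>0$ there is an $\varepsilon>0$ such that the optimal policy stops whenever $r_1\ge e^\gamma$ and $p_2\le\varepsilon$.*

*(c) As $p_1\to0$, the value and the distribution $q$ of the optimal choice satisfy*

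$$V=L-1+o(1),\qquad\tfrac12\mathbb E\tau^*=H(q)-1+o(1),\qquad\sum_iq_i\ln\frac{q_i}{p_i}\to0.$$

**Proof:** (a) By Theorem 3 and Lemma 6, it suffices to show that $H_B^*\ge L-1+\varphi(p_1)$. If $p_1\ge1/2$, both sides equal $x_1$. Otherwise use (7) with $i=1$, $\theta=r_1$ and $u_j=p_j/(1-p_1)$. Both $x_1-\ln\theta$ and $u\cdot x+H(u)$ equal $L+\ln(1-p_1)$. The last sum in (7) is at least $-(1-r_1)$. This gives the required bound.

(b) We may assume $\gamma\le1$. Keeping the index $1$ fixed, define

$$y(x)=\ln\sum_{j\ne1}e^{x_j-x_1},\qquad z(x)=\frac12\ln\sum_{j\ne1}e^{2(x_j-x_1)}.$$

Their squared gradients are at most $2$, and their Laplacians satisfy $\Delta y\le1$ and $\Delta z\le2$. Let $y_0$ and $z_0$ be their values at the starting point. Then $y_0\le-\gamma$ and $e^{2z_0}\le2\varepsilon$. Set

$$N=\{y<y_0+\gamma,\ z<z_0+\gamma\},\qquad b=\frac{((y-y_0)^+)^2+((z-z_0)^+)^2}{16}.$$

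The function $b$ vanishes at the starting point and is at least $\gamma^2/16$ on $\partial N$. In $N$ it has a bounded, locally Lipschitz gradient, and $\Delta b\le14/16$ almost everywhere.

On the closure of $N$, candidate $1$ has share at least $1/2$, and every other share is at most $e^{z_0+1}\le4\sqrt\varepsilon$. By Lemma 6, $V-x_1\le\eta(4\sqrt\varepsilon)$ there. Choose $\varepsilon$ so that this bound is at most $\gamma^2/16$.

Let $\rho$ be the earlier of $\tau^*$ and the exit time from $N$. In either case, $V(X(\rho))-X_1(\rho)\le b(X(\rho))$. Since $X$ is nondegenerate, Itô's formula holds for functions with locally Lipschitz gradient. Together with (1), it gives

$$V(x)-x_1\le\mathbb E[b(X(\rho))-\rho/2]\le b(x)=0.$$

(c) The first limit follows from $V\ge L-1$ and Lemma 6. By Lemma 3, the divergence $D=\sum_iq_i\ln(q_i/p_i)$ satisfies

$$D=(L-V)+\left(\tfrac12\mathbb E\tau^*-H(q)\right).\tag{11}$$

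Theorem 5 and $V\ge L-1$ give $D\le1$. Merging all outcomes other than $i$ gives $D\ge q_i\ln(1/p_i)-\ln2$. Hence $\max_iq_i\to0$.

Apply Lemma 6 at the point $y=\ln q$, approximating $q$ by positive probability vectors if necessary. Lemma 3 yields

$$\tfrac12\mathbb E\tau^*\le V(y)-q\cdot y\le H(q)-1+o(1).$$

Theorem 5 supplies the matching lower bound, and (11) now gives $D\to0$. $\square$

For example, suppose that a leader faces $m-1$ tied rivals. In normalized units, the lead needed to stop always lies between $\ln(m-1)$ and $\ln(m-1)+1$. It equals $1$ for $m=2$ and $1+(\sqrt3/\pi)\ln2$ for $m=3$. By part (b), it is $\ln(m-1)+o(1)$ as $m\to\infty$. Thus neither of the thresholds $1$ and $e$ can be improved uniformly in $m$.

If all $m$ candidates start tied, the mean decision time in the original units is

$$\frac{\sigma^2}{2c^2}\,(\ln m-1+o(1)).$$

### 6.3 The Effect of the Cost

Each threshold remains valid for a class of nonlinear costs, by direct comparison of gains. Suppose that waiting a further time $s$ costs at least $cs$ for every $s$, as with a convex cost of current slope $c$. Then stopping is optimal whenever ODDS stops. Suppose instead that it costs at most $cs$, as with a concave cost, and that there is no deadline. Then stopping is suboptimal whenever MAJORITY waits.

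## 7. Related Work

### 7.1 Optimal Stopping with Several Candidates

**Timed decision making** was introduced by Kalech and Pfeffer (2010) and developed by Kalech and Reches (2015). The latter bound the losses of their two algorithms by $\mathcal{CST}(h-1)$ and $\mathcal{CST}(h)-\mathcal{CST}(1)$. Theorem 4 removes the dependence on the horizon and uses a faster test. Its bound is the stronger one when events are small and numerous. Chen and Goldberg (2026) approximate general stopping problems by nested simulation, in time polynomial in the horizon for any fixed accuracy. Their method is more general than ours, but it does not give an explicit stopping boundary.

The closest work is the **parallel search** model of Ke et al. (2022), which extends the one-alternative model of Branco, Sun, and Villas-Boas (2012). They characterize the value as a viscosity solution, show that the free boundary is star-shaped, and prove that its distance from the diagonal is logarithmic in the number of alternatives. Their 2020 preprint regards the case of two alternatives and an outside option as having no explicit solution. Theorem 1 provides one. Our many-candidate results concern the version without an outside option, which they use as an auxiliary problem. For that version we locate the whole boundary within a constant independent of the dimension.

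### 7.2 Sequential Sampling and Stochastic Choice

Rules that compare a softmax share with a threshold are familiar from **multihypothesis sequential testing** (Baum & Veeravalli, 1994). There the shares are posterior probabilities, and optimality is asymptotic as errors become rare. McMillen and Holmes (2006) relate such tests to Hick's law. Fudenberg, Strack, and Strzalecki (2018) analyze two alternatives with unknown Gaussian values. Tajima, Drugowitsch, Patel, and Pouget (2019) compute policies for more alternatives numerically and reproduce Hick's law in simulations. In those two models the rate of learning decreases over time, so our exact formulas do not apply to them.

Matějka and McKay (2015) derive a **logit rule**, generalizing that of Luce (1959), from an assumed entropy cost of information. Morris and Strack (2019) represent sequential sampling by a static information cost. We share that static viewpoint. Here, however, the entropy and the logit rule are consequences of a plain time cost and of news that the agent does not control.

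### 7.3 Sources of the Techniques

The transform in Definition 4 is the perturbed-utility representation used in discrete choice (Hofbauer & Sandholm, 2002). The function $H_B$ comes from the Bethe approximation of the permanent (Vontobel, 2013). Up to a constant factor, $\sum_i\Lambda(\pi q_i)$ is the entropy of lozenge tilings, and its constant Hessian determinant is known from dimer theory (Kenyon, Okounkov, & Sheffield, 2006). The link between the planar Laplace and Monge–Ampère equations is classical (Jörgens, 1954). Inequality (8) is the usual threshold bound from prophet inequalities (Samuel-Cahn, 1984). The barrier in Theorem 6(b) adapts the nondegeneracy argument for obstacle problems (Caffarelli, 1998).

## 8. Summary and Future Work

For Brownian news and a linear cost, we solved the three-candidate problem whenever the differences are nondegenerate. For independent, equally volatile candidates, we showed that the optimal boundary lies between odds $1$ and odds $e$ in every dimension. From these bounds we derived the entropy law for decision time and the limiting logit law for choice. The same argument gave a horizon-free error bound for independent finite trees with bounded events.

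We have not obtained an exact boundary for four or more candidates. It also remains open whether comparable two-sided bounds hold for many candidates with unequal volatilities, general correlations or nonlinear costs.

## Appendix A. Proof of Lemma 6

Adding a constant to all utilities, we may assume $L(x)=0$. Let $w_i=e^{X_i-t/2}$ and $S=\sum_iw_i$. The share of candidate $i$ at time $t$ is $w_i/S$. We write $p_i^0=w_i(0)$ for its initial share.

**An approximate upper bound.** Set $Z=L-1+\sum_i\varphi(p_i)$. The function $\varphi$ has a Lipschitz derivative, equal to $s/(1-s)^2$ below $1/2$ and to $1/s$ above it. It is nonnegative. It also satisfies $\varphi(s)\ge1+\ln s$, because $r-1\ge\ln r$ for $r=s/(1-s)$. Hence

$$Z\ge g,\qquad Z\ge L-1\ge V-1.\tag{12}$$

Write $a_i=\sum_{j\ne i}p_j^2$. Differentiation gives

$$\Delta L=1-|p|^2,\qquad|\nabla p_i|^2=p_i^2\big((1-p_i)^2+a_i\big),\qquad\Delta p_i=2p_i\big(a_i-p_i(1-p_i)\big).$$

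Therefore, almost everywhere,

$$\Delta\varphi(p_i)=p_i^2\,\big[(1-s)^2\varphi'(s)\big]'_{s=p_i}+a_i\,\big[s^2\varphi'(s)\big]'_{s=p_i}.$$

For $s<1/2$, the two derivatives are $1$ and $s^2(3-s)/(1-s)^3\le20s^2$. For $s>1/2$, the first is negative and the second is $1\le4s^2$. It follows that

$$\Delta Z\le1+20\sum_{i\ne j}p_i^2p_j^2.$$

Fix $0<\delta<1/e$. Let $\zeta$ be the first time that $S\le\delta$, and let $\rho=\tau^*\wedge\zeta$. By (1), (12) and Itô's formula,

$$V(x)\le Z(x)+\Pr(\zeta<\tau^*)+10\,\mathbb E\int_0^\rho\sum_{i\ne j}p_i^2p_j^2\,dt.\tag{13}$$

**The total weight rarely becomes small.** By (1) and $L-1\le V\le L$, we have $\mathbb E\ln S(\rho)\ge V(x)\ge-1$. Also $\mathbb ES(\rho)\le1$. The nonnegative variable $S(\rho)-1-\ln S(\rho)$ therefore has mean at most $1$. By Markov's inequality,

$$\Pr(\zeta<\tau^*)\le\frac1{\ln(1/\delta)-1}.$$

**Two candidates are rarely heavy at once.** Before $\rho$, we have $p_i^2\le\min\{1,w_i/\delta\}^2$. Let $f_i(t)$ be the expectation of this bound at time $t$. By independence, the expected integral in (13) is at most $\int_0^\infty\sum_{i\ne j}f_if_j\,dt$.

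Changing measure with density $w_i(t)/p_i^0$ gives

$$f_i(t)=\frac{p_i^0}{\delta}\,\mathbb E\exp\left(-\left|\ln\frac{p_i^0}{\delta}+\frac t2+B_i(t)\right|\right).\tag{14}$$

The expected occupation density of a Brownian motion with drift $1/2$ is at most $2$. Since $\int e^{-|z|}dz=2$, we obtain $\int_0^\infty\sum_if_i\,dt\le4/\delta$.

Now let $\varepsilon<\delta$ and $\ell=\ln(\delta/\varepsilon)$. For $j\ne1$ we have $p_j^0\le\varepsilon$. If $t\le\ell/2$, the inequality $e^{-|z|}\le e^z$ bounds the expectation in (14) by $e^{-\ell+t}\le\ell^{-1/2}$. If $t\ge\ell/2$, the maximum of the Gaussian density bounds it by $2/\sqrt{2\pi t}\le2\ell^{-1/2}$. Thus $\sum_{j\ne1}f_j(t)\le2/(\delta\sqrt\ell)$ for every $t$, and

$$\int_0^\infty\sum_{i\ne j}f_if_j\,dt\le2\int_0^\infty\Big(\sum_if_i\Big)\Big(\sum_{j\ne1}f_j\Big)dt\le\frac{16}{\delta^2\sqrt\ell}.$$

**Conclusion.** Since $\varphi(s)\le2s^2$ for $s\le1/2$, we have $\sum_{j\ne1}\varphi(p_j^0)\le2\varepsilon$. Substituting into (13) gives

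$$V(x)-\big(L(x)-1+\varphi(p_1^0)\big)\le2\varepsilon+\frac1{\ln(1/\delta)-1}+\frac{160}{\delta^2\sqrt{\ln(\delta/\varepsilon)}}.$$

The right side depends on neither $m$ nor $x$. With $\delta=(\ln(1/\varepsilon))^{-1/8}$, it tends to zero as $\varepsilon\to0$. For values of $\varepsilon$ too large for this choice, $\eta=1$ suffices because $V\le L$. $\square$
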